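\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newenvironment{proofsketch}{\noindent\textit{Proof sketch.}\ }{\hfill$\blacksquare$}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf Which nonlinearities scale? The exact worst-case spacing error of second-order compositional consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compositional consensus builds high-order coordination protocols from first-order ones, which may be nonlinear. We ask which nonlinearities keep the spacing errors bounded uniformly over all networks. We consider double integrators and two factors on a common fixed graph: a linear outer factor with gain $b$, and an inner factor with any odd, nondecreasing, locally Lipschitz nonlinearity $f$. For this class we determine exactly the largest spacing error, over all directed graphs, that arises from initial errors of a given size. It is finite if and only if $bz-f(z)$ or its negative is convex and strictly increasing on a suitable interval. Unweighted acyclic graphs with in-degree at most two already give the supremum. As a consequence, linearization is misleading in both directions. With equal gains the linear protocol has no uniform bound, whereas a $\tanh$ nonlinearity makes it string stable with a cube-root gain. With distinct gains the linear protocol has a uniform bound, which an arbitrarily small smooth perturbation destroys. We also bound the error, on graphs of bounded in-degree, when both factors saturate.
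\end{abstract}

\section{Introduction}
A coordination protocol that converges on every network may still be unusable on large ones. Spacing errors can be amplified along a vehicle string \cite{swaroop,middleton}, formations can lose coherence \cite{bamieh}, and conventional high-order consensus can lose stability as agents are added \cite{tegling}. These problems are most severe when only relative measurements are available.

Serial consensus \cite{serial} addresses them by making the closed loop a product of first-order consensus systems. For double integrators and a graph Laplacian $L$, it reads $(\dt+bL)(\dt+aL)x=0$. If $a\neq b$, the peak spacing and velocity errors are bounded by a multiple of the initial errors, with a constant that does not depend on the graph \cite{tcns}; see \cite{lcss} for higher orders. Hansson and Tegling \cite{source} extended the design to nonlinear and time-varying factors, under the name \emph{compositional consensus}, and gave sufficient conditions for convergence on a given network. Their simulation of a saturated string shows good transients, and they leave guarantees that are uniform in network size as future work.

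That simulation has a curious feature. Its two factors have equal gains, which is exactly the case that the linear theory excludes. This suggests that the saturation may be the cause of the good behavior, and leads to the question of this paper: \emph{which nonlinearities give a composition a graph-independent error bound, and which take it away?}

We answer this question for the systems
\[
\Big(\dt+bL\Big)\big(\dot x+f(Lx)\big)=0,
\]
where $f$ is odd, nondecreasing and locally Lipschitz, and acts entrywise. We give a formula for the worst spacing error over all graphs. The linear theory suggests that the slope of $f$ should stay away from $b$, but this is neither necessary nor sufficient. What matters is the curvature: on a suitable interval, the slope must not move toward $b$ as the error grows.

Earlier string stability results for nonlinear platoons, such as \cite{monteil,karafyllis}, give sufficient conditions for strings and rings, and use information from the leader or absolute velocities. Saturating controllers with relative feedback were examined numerically in \cite{hao}. We are not aware of a previous graph-independent bound for a nonlinear composition, or of a necessary condition for one.

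Our upper bound adapts the invariant regions of Chueh, Conley and Smoller \cite{ccs} and Hoff \cite{hoff} from conservation laws to networks. That theory decides whether a given region is invariant. The absence of an invariant region does not by itself produce large errors here, since the graph is fixed and the dynamics cannot be restarted from a state of our choosing. Our main task is therefore the lower bound. It uses the continuum limit of long strings, a familiar tool in traffic modeling \cite{aw}, and comparison with stationary solutions, in the spirit of \cite{audusse}.

\paragraph*{Paper Outline}
After some preliminaries, Section~\ref{sec:problem} defines the worst-case error. Section~\ref{sec:main} states the formula and the two lemmas behind it. Section~\ref{sec:appl} applies it to string stability and to saturation in both factors. Section~\ref{sec:cases} evaluates it for common nonlinearities, and Section~\ref{sec:concl} concludes. The lower bound is proved in the Appendix.

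\subsection{Mathematical preliminaries}
\paragraph*{Graph theory}
A graph on $N$ nodes is given by weights $W_{ij}\geq0$, where $W_{ij}>0$ means that agent $i$ measures agent $j$. Its Laplacian acts by $(Lx)_i=\sum_jW_{ij}(x_i-x_j)$, and the in-degree of node $i$ is $\sum_jW_{ij}$. A \emph{merging network} is an acyclic graph with weights in $\{0,1\}$ in which one node, the leader, has in-degree zero and all other nodes have in-degree one or two. It contains a directed spanning tree.

\paragraph*{Norms and other notation}
We write $\|x\|_\infty=\max_i|x_i|$, $\osc x=\max_ix_i-\min_ix_i$, $z^+=\max\{z,0\}$ and $\R_+=[0,\infty)$. The function $\sat$ is the projection onto $[-1,1]$. Scalar functions act entrywise on vectors.

\section{Problem Setup}\label{sec:problem}
Consider $N$ double integrators $\ddot x=u$, where $x$ is measured relative to the desired formation. The compositional controller of \cite{source}, with inner factor $f(Lx)$ and outer factor $bL$, $b>0$, is
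\[
u=-bL\big(\dot x+f(Lx)\big)-\dt f(Lx).
\]
It uses only relative measurements within two hops. With $\xi=\dot x+f(Lx)$, the closed loop is
\begin{equation}\label{eq:sys}
\dot x=-f(Lx)+\xi,\qquad \dot\xi=-bL\xi .
\end{equation}
The following is assumed throughout.

\begin{ass}\label{ass:f}
The function $f:\R\to\R$ is odd, nondecreasing and locally Lipschitz.
\end{ass}

The \emph{spacing error} $e=Lx$ satisfies $\dot e=-Lf(e)+L\xi$. At a node where $e_i$ is largest we have $(Lf(e))_i\geq0$, and symmetrically where it is smallest. Hence
\begin{equation}\label{eq:crude}
\|e(t)\|_\infty\leq\|e(0)\|_\infty+\int_0^t\|L\xi(\tau)\|_\infty\,\dd\tau .
\end{equation}
The entries of $\xi$ stay in their initial range, so solutions exist for all $t\geq0$.

\begin{definition}[Worst-case spacing error]
For $\rho\geq0$ and $\Delta>0$, let $\Gamma(\rho,\Delta)$ be the supremum of $\|e(t)\|_\infty$ over all finite graphs, all $t\geq0$, and all solutions of \eqref{eq:sys} with
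\begin{equation}\label{eq:init}
\|e(0)\|_\infty\leq\rho,\qquad \osc\xi(0)\leq\Delta .
\end{equation}
\end{definition}

For $\rho=0$, the agents start with zero spacing errors and $\Delta$ bounds the spread of their velocities. In general, $\osc\xi(0)$ and $\osc\dot x(0)$ differ by at most $2f(\rho)$. A finite $\Gamma$ also controls the velocities, since $\osc\dot x(t)\leq\Delta+2f(\Gamma)$.

The answer will be expressed through the \emph{detuning} between the two factors,
\[
h(z)=bz-f(z).
\]

\begin{definition}[Barrier]
An interval $[p,q]$ is a \emph{barrier of height $\Delta$} if $|h(q)-h(p)|=\Delta$ and one of the functions $h$ and $-h$ is both convex and strictly increasing on $[p,q]$.
\end{definition}

For smooth $f$, the second condition says that $f'\neq b$ on $(p,q)$ and that $|f'-b|$ is nondecreasing there.

\section{Main Results}\label{sec:main}
In the worst network, the spacing error grows until it has crossed the first barrier.

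\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:f}, for all $\rho\geq0$ and $\Delta>0$,
\begin{multline}\label{eq:formula}
\Gamma(\rho,\Delta)=\inf\{q:\ [p,q]\text{ is a barrier}\\ \text{of height $\Delta$ for some }p\geq\rho\},
\end{multline}
where $\inf\emptyset=\infty$. The value of $\Gamma$ is unchanged if the supremum is restricted to merging networks.
\end{theorem}

We make two normalizations in the proof. Using $bt$ as the time variable divides $f$, $\xi$, $\Delta$ and $h$ by $b$ and preserves \eqref{eq:formula}, so we take $b=1$. Passing to a uniformly moving frame adds a constant to $\xi$, so we take $\xi(t)\in[0,\Delta]^N$. The theorem follows from the next two lemmas.

\begin{lemma}\label{lem:upper}
If $[p,q]$ is a barrier of height $\Delta$ and $p\geq\rho$, then $\Gamma(\rho,\Delta)\leq q$.
\end{lemma}

\begin{proof}
Let $c=\max\{h(p),h(q)\}$, and define $E:[0,\Delta]\to[p,q]$ by $h(E(\alpha))+\alpha=c$. Equivalently,
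\begin{equation}\label{eq:identity}
f(E(\alpha))-\alpha=E(\alpha)-c .
\end{equation}
The inverse of a convex increasing function is concave, so $E$ is concave. We show that $z_i=e_i-E(\xi_i)$, which is nonpositive at $t=0$, remains so.

By continuous dependence on initial conditions, we may assume $\xi(0)\in(0,\Delta)^N$. Then $z_i$ is locally Lipschitz in $t$. For almost every $t$ we have $\dt E(\xi_i)=\mu_i\dot\xi_i$, where $\mu_i$ is a one-sided derivative of $E$ at $\xi_i$. Put $\eta_i=f(e_i)-f(E(\xi_i))$. By \eqref{eq:identity} and concavity,
\begin{align*}
\dot z_i&=\sum_jW_{ij}\big[\eta_j-\eta_i+E(\xi_j)-E(\xi_i)-\mu_i(\xi_j-\xi_i)\big]\\
&\leq\sum_jW_{ij}(\eta_j-\eta_i).
\end{align*}
If $z_i>0$, then $\eta_i\geq0$. On a bounded time interval we also have $\eta_j\leq Cz_j^+$ for some constant $C$. Gr\"onwall's inequality applied to $\sum_iz_i^+$ gives $z_i\leq0$, so $e_i\leq q$. The bound $e_i\geq-q$ follows from the symmetry $(x,\xi)\mapsto(t\Delta\one-x,\Delta\one-\xi)$.
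\end{proof}

\begin{lemma}\label{lem:lower}
Let $R<\infty$. Suppose that $\|e(t)\|_\infty\leq R$ for all $t\geq0$ and all solutions on merging networks that satisfy \eqref{eq:init}. Then $[\rho,R]$ contains a barrier of height $\Delta$.
\end{lemma}

\begin{proofsketch}
(The full proof is in the Appendix.) On a long string, $\xi$ travels at speed $b$, while the quantity $h(e)+\xi$ travels at speed $f'(e)$. One of the two waves therefore passes through the other. This lets us produce any prescribed $\xi$-signal, with spacing errors on or above a level curve $e=E(\xi)$ of $h(e)+\xi$.

A node that follows two such strings averages their values of $\xi$ and of $f(e)$. If $E$ is not concave, then by \eqref{eq:identity} the resulting state can lie strictly above the level curve. A further long string transfers this gain to any prescribed $\xi$-signal, so the step can be repeated. The highest level that can be produced must therefore have a concave level curve, and this curve gives a barrier.
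\end{proofsketch}

\subsection{Example: serial consensus}
\begin{example}\label{ex:linear}
Let $f(z)=az$ with $a>0$. If $a\neq b$, the barriers are the intervals of length $\Delta/|a-b|$, so
\[
\Gamma(\rho,\Delta)=\rho+\frac{\Delta}{|a-b|}.
\]
This recovers a bound of the type proved in \cite{tcns}. If $a=b$, there is no barrier and $\Gamma=\infty$.
\end{example}

\section{Applications}\label{sec:appl}
\subsection{String stability}
Following the $\eps$--$\delta$ notion of \cite{swaroop}, we call \eqref{eq:sys} \emph{string stable over all graphs} if $\Gamma(\rho,\Delta)\to0$ as $(\rho,\Delta)\to0$.

\begin{proposition}\label{prop:string}
System \eqref{eq:sys} is string stable over all graphs if and only if every interval $(0,\eps)$ contains a barrier of some positive height. If $f$ is $C^3$ near zero, with $f'(0)=a$ and $f'''(0)\neq0$, this holds if and only if
\[
(a-b)f'''(0)\geq0 .
\]
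\end{proposition}

\begin{proof}
The first claim follows from \eqref{eq:formula}, since $\Gamma$ is nondecreasing in both arguments. For the second, put $\gamma=f'''(0)$. Then $h''(z)=-\gamma z+o(z)$ and $h'(z)=b-a-\gamma z^2/2+o(z^2)$. Both have a constant nonzero sign for small $z>0$, and barriers exist there exactly when the two signs agree. They always agree if $a=b$. Otherwise they agree if and only if $(a-b)\gamma>0$.
\end{proof}

This gives a design rule. An inner factor that softens ($f'''(0)<0$) must not have a larger gain than the outer one, and one that hardens must not have a smaller gain.

\subsection{Saturation in both factors}
The saturated case study in \cite{source} also saturates the outer factor. We therefore consider
\begin{equation}\label{eq:satsys}
\dot x=-f(Lx)+\xi,\qquad\dot\xi=-b\sat(L\xi).
\end{equation}
For $d>0$, define $\Gamma_d$ like $\Gamma$, but for \eqref{eq:satsys} and for graphs with all in-degrees at most $d$.

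\begin{proposition}\label{prop:sat}
Under Assumption~\ref{ass:f},
\begin{equation}\label{eq:sandwich}
\Gamma(\rho,\Delta)\leq\Gamma_d(\rho,\Delta)\leq\Gamma(\rho+d\Delta^2/b,\Delta),
\end{equation}
and $\Gamma_d(\rho,\Delta)=\Gamma(\rho,\Delta)$ if $d\Delta\leq1$. If $f=a\sat$ with $a>0$, then
\begin{equation}\label{eq:satbound}
\Gamma_d(\rho,\Delta)\leq\max\{1,\rho\}+\frac\Delta b+\frac{\big((d\Delta-1)^+\big)^2}{2bd},
\end{equation}
with equality when $\rho\geq1$.
\end{proposition}

\begin{proof}
As before, we may take $\xi(t)\in[0,\Delta]^N$. Then $g=L\xi$ satisfies $|g_i|\leq d\Delta$, so \eqref{eq:satsys} coincides with \eqref{eq:sys} when $d\Delta\leq1$. If $(x,\xi)$ solves \eqref{eq:sys} for $L$, then $(x(\eps t)/\eps,\xi(\eps t))$ solves it for $\eps L$, with the same spacing errors. For small $\eps$, the in-degrees are at most $d$ and the outer saturation is inactive. This proves the first inequality in \eqref{eq:sandwich} and the case $d\Delta\leq1$.

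We next show that the outer saturation ends after a time that does not depend on the graph. Since $\dot g=-bL\sat(g)$, we have $\dot g_i\leq0$ whenever $g_i\geq1$. So if $g_i(t)>1$, then $g_i>1$ on all of $[0,t]$, and $g_i(t)\leq d\,\xi_i(t)\leq d(\Delta-bt)$. By symmetry,
\begin{equation}\label{eq:desat}
(|g_i(t)|-1)^+\leq\big(d(\Delta-bt)-1\big)^+ .
\end{equation}
The solution thus obeys \eqref{eq:sys} for $t\geq\Delta/b$. Up to that time, \eqref{eq:crude} gives $\|e\|_\infty\leq\rho+d\Delta^2/b$. This proves \eqref{eq:sandwich}.

Let $f=a\sat$. While $e_i\geq1$ we have $(Lf(e))_i\geq0$, so
\[
\dot e_i\leq g_i\leq-\dot\xi_i/b+(g_i-1)^+ .
\]
Integrating from the last time at which $e_i\leq\max\{1,\rho\}$, and using \eqref{eq:desat}, gives \eqref{eq:satbound}.

For equality, let agent $2$ follow agent $1$ with weight $\eps$, and let agent $3$ follow agent $2$ with weight $d$. Start from $e_2=e_3=\rho\geq1$ and $\xi=(0,0,\Delta)$. In the limit $\eps\to0$, which is uniform on bounded time intervals, $e_2$ is constant, $\dot e_3=d\,\xi_3$ and $\dot\xi_3=-b\sat(d\,\xi_3)$. Then $e_3$ increases to $\rho+b^{-1}\int_0^\Delta\max\{1,zd\}\,\dd z$, which is the right-hand side of \eqref{eq:satbound}.
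\end{proof}

In particular, $\Gamma_d$ is finite for all $(\rho,\Delta)$ exactly when $\Gamma$ is.

\section{Case Studies}\label{sec:cases}
\subsection{Saturated coordination}
\begin{example}
The saturated string simulated in \cite{source} is \eqref{eq:satsys} with $f=\sat$ and $b=d=1$. By \eqref{eq:satbound}, its spacing errors never exceed
\[
\max\{1,\rho\}+\Delta+\tfrac12\big((\Delta-1)^+\big)^2,
\]
whatever its length. The same bound holds on every graph with in-degrees at most one. If the saturations are removed, no bound holds on this class of graphs, by Example~\ref{ex:linear} and the rescaling in the proof of Proposition~\ref{prop:sat}.
\end{example}

\begin{example}
Let $f=a\tanh$ with $a>0$ in \eqref{eq:sys}. Then $h$ is strictly convex on $\R_+$. It increases exactly on $[z^*,\infty)$, where $z^*=0$ for $a\leq b$ and $z^*=\operatorname{arcosh}\sqrt{a/b}$ for $a>b$. Hence $\Gamma(0,\Delta)$ is the root $q>z^*$ of $h(q)=h(z^*)+\Delta$. As $\Delta\to0$,
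\[
\Gamma(0,\Delta)\sim\begin{cases}\Delta/(b-a),&a<b,\\ (3\Delta/b)^{1/3},&a=b,\\ \operatorname{arcosh}\sqrt{a/b},&a>b.\end{cases}
\]
For $a=b$, the system is string stable over all graphs although its linearization is not. For $a>b$ the reverse is true: arbitrarily small velocity differences produce spacing errors of a fixed size on suitable merging networks.
\end{example}

\begin{example}
Let $f=a\sat$ with $a>b$ in \eqref{eq:sys}. A barrier in $\R_+$ lies either in $[0,1]$, where its height is at most $a-b$, or in $[1,\infty)$. Therefore
\[
\Gamma(0,\Delta)=\begin{cases}\Delta/(a-b),&\Delta\leq a-b,\\ 1+\Delta/b,&\Delta>a-b.\end{cases}
\]
The worst-case error jumps from $1$ to $a/b$ as soon as the saturation can be activated.
\end{example}

\subsection{Small perturbations of serial consensus}
\begin{example}\label{ex:fragile}
Let $a\neq b$ and $0<\eps<\min\{a,|a-b|\}$, and take
\[
f(z)=az+\eps\operatorname{sgn}(a-b)\tanh z .
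\]
Every slope of $f$ is positive and farther from $b$ than $a$ is. Each linear protocol with one of these slopes therefore satisfies the bound of Example~\ref{ex:linear}. However, $|h(z)|=|a-b|z+\eps\tanh z$ is increasing and strictly concave on $\R_+$. There is no barrier, so
\[
\Gamma(\rho,\Delta)=\infty\quad\text{for all }\rho\geq0,\ \Delta>0 .
\]
If the sign of the perturbation is reversed, then $|h|$ is convex on $\R_+$ and $\Gamma\leq\rho+\Delta/(|a-b|-\eps)$.
\end{example}

The unboundedness in Example~\ref{ex:fragile} is an effect of network size. On each fixed merging network $L\xi\to0$, and induction along the acyclic order gives $e\to0$.

\section{Conclusions}\label{sec:concl}
For second-order compositional consensus with a linear outer factor and a monotone inner nonlinearity on the same graph, we found the exact worst-case spacing error over all networks. It is determined by the curvature of the detuning $bz-f(z)$. A saturation can supply a uniform bound that the linear protocol lacks, and a small perturbation with the wrong curvature can remove one.

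Our counterexamples use merging networks, and we do not claim that they persist on a single string. The worst case on strings for general $f$ remains open (see Remark~\ref{rem:path}). So do the growth rate in $N$ when $\Gamma=\infty$, and the corresponding formulas for general nonlinear outer factors and for higher orders.

\appendix
We prove Lemma~\ref{lem:lower}, with $b=1$. A solution is called \emph{admissible} if its graph is a merging network, $\|e(0)\|_\infty\leq\rho$ and $\xi(0)\in[0,\Delta]^N$. By hypothesis, admissible solutions satisfy $\|e\|_\infty\leq R$. We may therefore redefine $f$ to be constant on $[R,\infty)$ and on $(-\infty,-R]$. This changes neither the admissible solutions nor the barriers in $[\rho,R]$. Now $f$ is globally Lipschitz, and $h$ has slope one outside $[-R,R]$.

\subsection{Continuum limits of strings}\label{app:limits}
A \emph{profile} is a Lipschitz function $V:\R\to[0,\Delta]$. Long strings will be described by the equation
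\begin{equation}\label{eq:hj}
\partial_tX+f(\partial_sX)=V(s-t).
\end{equation}
We call $\partial_sX$ the \emph{slope} of $X$. Inequalities for derivatives are understood almost everywhere. We use the following standard facts about the Cauchy problem for \eqref{eq:hj} with Lipschitz initial data \cite{cl,barles,be}.
\begin{itemize}
\item[(H1)] There is a unique viscosity solution that is Lipschitz on bounded time intervals, and it satisfies \eqref{eq:hj} almost everywhere. The comparison principle holds, also locally in cones of dependence whose speed is the Lipschitz constant of $f$.
\item[(H2)] If $\eps\partial_s^2X$ is added to the right-hand side, the solutions converge locally uniformly to the viscosity solution as $\eps\downarrow0$.
\item[(H3)] (Hopf's formula.) If $V\equiv\alpha$ and $X(0,s)=\min_{z\in I}zs$ for a compact interval $I$, then $X(t,s)=\min_{z\in I}\{zs+t(\alpha-f(z))\}$.
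\end{itemize}

A \emph{string} is a sequence of nodes, labeled by consecutive integers, in which every node after the first measures only its predecessor. For these nodes,
\begin{equation}\label{eq:string}
\dot x_k=\xi_k-f(x_k-x_{k-1}),\qquad\dot\xi_k=\xi_{k-1}-\xi_k .
\end{equation}

\begin{definition}
Let $Q$ be $\R_+\times\R$, $\R\times\R_+$ or $\R^2$. A finite family of profiles $V_j$ and functions $X_j:Q\to\R$ is \emph{realizable on $Q$} if the following holds for every $n\geq1$. There are an admissible solution, a scale $\lambda\geq n$, a time $T$, and for each $j$ a string and a constant $C_j$, such that on the $j$th string
\begin{align*}
|\xi_{\lfloor\lambda s\rfloor}(T+\lambda t)-V_j(s-t)|&\leq1/n,\\
|\lambda^{-1}x_{\lfloor\lambda s\rfloor}(T+\lambda t)-C_j-X_j(t,s)|&\leq1/n
\end{align*}
for all $(t,s)\in Q\cap[-n,n]^2$. The nodes involved must exist, and the times must be nonnegative.
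\end{definition}

We use families because strings that are to be merged must be available at the same time. Realizable families have three basic properties.

\paragraph*{(R1) Compactness}
Each $X_j$ is Lipschitz, with $|\partial_sX_j|\leq R$ and $|\partial_tX_j|\leq\Delta+f(R)$. After subtracting constants, any sequence of such functions has a locally uniformly convergent subsequence. By the definition, a locally uniform limit of realizable families is realizable. The same holds for limits of the translates $X_j(t+T,s+T)-X_j(T,T)$ as $T\to\infty$. These limits are realizable on $\R^2$, with the same profiles.

\paragraph*{(R2) Equation}
Each $X_j$ is a viscosity solution of \eqref{eq:hj}, with $V=V_j$, in the interior of $Q$. This is the usual argument for monotone schemes \cite{bs}. Suppose that $X_j-\varphi$ has a strict local maximum, where $\varphi$ is smooth. Then $\lambda^{-1}x_k(T+\lambda t)-\varphi(t,k/\lambda)$ has local maxima at points converging to it. At these points $\dot x_k=\partial_t\varphi$ and $x_k-x_{k-1}\geq\partial_s\varphi+o(1)$. By \eqref{eq:string} and the monotonicity of $f$, the limit satisfies $\partial_t\varphi+f(\partial_s\varphi)\leq V_j$. Minima are treated in the same way.

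\paragraph*{(R3) Merging}
Let $(V_j^i,X_j^i)$, $i=1,2$, $j=1,\dots,m$, be realizable on $\R^2$, with $V_j^1\neq V_j^2$. Then there is a family $(V_j,X_j)$, realizable on $\R\times\R_+$, with
\[
V_j=\frac{V_j^1+V_j^2}2,\qquad X_j(t,0)=\frac{X_j^1(t,0)+X_j^2(t,0)}2 .
\]
To see this, add for each $j$ a node that measures the nodes labeled $0$ in the two strings. These two nodes are distinct for large $n$. Let the added node be node $0$ of a long new string, and start all new nodes with $e_k=\xi_k=0$. The enlarged solution is admissible, and the old nodes are unaffected.

Let $\bar x$ and $\bar\xi$ be the averages over the two measured nodes. The new node has $e_0=2(x_0-\bar x)$, so $|x_0-\bar x|\leq R/2$. Up to the contribution of the initial condition, $\xi_k$ is the convolution of $\bar\xi$ with a probability density of mean $k+\frac12$ and variance $k+\frac14$. By Chebyshev's inequality, $\xi_{\lfloor\lambda s\rfloor}(T+\lambda t)\to V_j(s-t)$ locally uniformly as $n\to\infty$. The Arzel\`a--Ascoli theorem provides the $X_j$.

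\medskip
The next lemma compares a string fed at $s=0$ with a solution on the whole line.

\begin{lemma}\label{lem:inflow}
Let $(V,X)$ be realizable on $\R\times\R_+$, and let $t_a<t_b\leq\infty$. Suppose that, for constants $\alpha$ and $z$,
\[
V(-t)=\alpha,\quad\partial_tX(t,0)\leq\alpha-f(z)\qquad(t_a\leq t<t_b).
\]
Let $\underline V$ equal $\alpha$ on $(-\infty,-t_a]$ and $V$ elsewhere. Let $\underline X$ solve \eqref{eq:hj} for $\underline V$ on $[t_a,\infty)\times\R$, with Lipschitz initial data whose slope is $z$ for $s<0$ and at most $\partial_sX(t_a,s)$ for $s>0$. Then $X(t,\cdot)-\underline X(t,\cdot)$ is nondecreasing on $\R_+$ for all finite $t\in[t_a,t_b]$.
\end{lemma}

\begin{proof}
For $k\geq1$ and $\lambda t_a\leq\tau<\lambda t_b$, consider
\begin{equation}\label{eq:ideal}
\dot x_k(\tau)=V\big((k-\tau)/\lambda\big)-f(x_k-x_{k-1}).
\end{equation}
Here $V$ may be replaced by $\underline V$. Let $\tilde x$ be the solution with $\tilde x_0(\tau)=\lambda X(\tau/\lambda,0)$ and $\tilde x_k(\lambda t_a)=\lambda X(t_a,k/\lambda)$.

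System \eqref{eq:ideal} preserves order and commutes with adding constants. Changing the forcing by $o(1)$, and the initial and boundary data by $o(\lambda)$, therefore changes the solution by $o(\lambda)$ over times of order $\lambda$. Comparing with the strings that realize $X$, we find that $\lambda^{-1}\tilde x_{\lfloor\lambda s\rfloor}(\lambda t)\to X(t,s)$ along their scales $\lambda$.

Let $\underline x$ have initial data $\lambda\underline X(t_a,k/\lambda)$, $k\in\mathbb Z$. Let it move with velocity $\alpha-f(z)$ for $k\leq0$ and solve \eqref{eq:ideal} for $k\geq1$. It then solves \eqref{eq:ideal} with $\underline V$ for all $k\in\mathbb Z$. Its increments $\underline e_k=\underline x_k-\underline x_{k-1}$ satisfy $\dot{\underline e}_k=f(\underline e_{k-1})-f(\underline e_k)+O(1/\lambda)$, so they stay bounded over times of order $\lambda$. By compactness, the argument in (R2) and uniqueness, the rescaled $\underline x$ converges to $\underline X$.

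The increments $\tilde e_k$ of $\tilde x$ satisfy $\tilde e_k\geq\underline e_k$ initially. In both systems,
\[
\dot e_k=V\big((k-\tau)/\lambda\big)-f(e_k)-\dot x_{k-1}.
\]
If $\dot{\tilde x}_{k-1}\leq\dot{\underline x}_{k-1}$, scalar comparison gives $\tilde e_k\geq\underline e_k$, and then \eqref{eq:ideal} gives $\dot{\tilde x}_k\leq\dot{\underline x}_k$. Since $\dot{\tilde x}_0\leq\dot{\underline x}_0$ by hypothesis, these inequalities hold for all $k\geq1$. Passing to the limit proves the lemma.
\end{proof}

\subsection{Long-time behavior on a string}\label{app:long}
Fix $r\in[0,R]$. Let $q=q(r)>r$ be the first point such that
\[
\max_{[r,q]}h-\min_{[r,q]}h=\Delta .
\]
It exists because $h$ is unbounded. One of the two extrema is attained only at $q$. Put $\sigma=1$ if it is the maximum and $\sigma=-1$ if it is the minimum. Let $p=p(r)$ be the last point of $[r,q]$ at which the other extremum is attained. With $c=\max\{h(p),h(q)\}$, define
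\[
E_r(\alpha)=\min\{z\geq p:\ h(z)+\alpha=c\},\qquad\alpha\in[0,\Delta].
\]
If $\sigma=1$, then $E_r$ decreases strictly from $q$ to $p$. If $\sigma=-1$, it increases strictly from $p$ to $q$. It satisfies \eqref{eq:identity} and is lower semicontinuous. It is continuous at $0$ and $\Delta$, because for these values the defining equation has only one root in $[p,q]$.

A profile is \emph{framed} by $y_1<y_2<y_3<y_4$ if $V=0$ on $[y_1,y_2]$, $0<V<\Delta$ on $(y_2,y_3)$, and $V=\Delta$ on $[y_3,y_4]$.

\begin{lemma}\label{lem:long}
Let $V$ be framed, and let $z_-,z_+\geq r$ satisfy
\begin{equation}\label{eq:feed}
\begin{aligned}
h(z_-)+V&\leq h(r)&&\text{on }(-\infty,y_1],\\
h(z_+)+V&\geq h(r)+\Delta&&\text{on }[y_4,\infty).
\end{aligned}
\end{equation}
Let $X$ solve \eqref{eq:hj} on $[t_a,\infty)\times\R$. Suppose that its initial slope lies in $[-R,R]$, is at least $z_-$ near $-\infty$, and is at least $z_+$ near $+\infty$. Then, for every compact interval $J\subset(y_2,y_3)$,
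\[
\lim_{T\to\infty}\int_T^{T+1}\!\!\!\int_J\big(E_r(V(y))-\partial_sX(t,y+t)\big)^+\dd y\,\dd t=0 .
\]
\end{lemma}

\begin{proof}
The function $Z(t,y)=X(t,y+t)$ solves $\partial_tZ=h(\partial_yZ)+V(y)$. By (H2), $\partial_yZ$ is the distributional limit of the solutions $e^\eps$ of
\begin{equation}\label{eq:visc}
\partial_te=\partial_y\big(h(e)+V\big)+\eps\partial_y^2e
\end{equation}
that start from the initial slope. We compare $e^\eps$ with solutions of the ordinary differential equation
\begin{equation}\label{eq:ode}
\eps\psi'=w(y)-V(y)-h(\psi).
\end{equation}
For $w\equiv h(-R)$, this equation is linear in the range $\psi\leq-R$ and has a solution with values in $[-R-\Delta,-R]$. That solution is stationary for \eqref{eq:visc}, so $e^\eps\geq-R-\Delta$.

Replacing $e^\eps(t,y)$, $h$ and $V(y)$ by $e^\eps(t,-y)$, $-h$ and $\Delta-V(-y)$ preserves \eqref{eq:visc}, this lower bound, and the form of the claim. It exchanges the two conditions in \eqref{eq:feed} and reverses $\sigma$. The rest of the proof uses no further property of $f$, so we may assume $\sigma=1$. Then
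\[
c=h(q)=h(p)+\Delta,\qquad c-\Delta\leq h<c\ \text{ on }[r,q).
\]

Take $\delta>0$ so small that $h\leq c-3\delta$ on $[r,p]$ and $V\leq\Delta-3\delta$ on $[y_1,\max J]$. Put $\bar y=(y_1+y_2)/2$. Choose a nondecreasing Lipschitz function $w$ with $w=h(r)$ on $(-\infty,y_1]$, with $c-2\delta\leq w\leq c-\delta$ on $[\bar y,\infty)$, and with $w'\geq\kappa>0$ on $J$. Let $\psi$ solve \eqref{eq:ode} with $\psi(y_1)=r$. For all small $\eps$, it has the following properties.

\emph{(a) $\psi\leq z_-$ on $(-\infty,y_1]$, and $\psi\leq q$ on $[y_1,\infty)$.} On the first interval, the right-hand side of \eqref{eq:ode} is nonnegative at $\psi=z_-$, by \eqref{eq:feed}. On the second, it is negative at $\psi=q$.

\emph{(b) $\psi\leq z_+$ on $[y_4,\infty)$.} On $[y_3,y_4]$ we have $\eps\psi'\leq-\delta$ while $\psi\in[r,q]$. Hence $\psi(y_4)\leq r\leq z_+$. Beyond $y_4$, the right-hand side at $\psi=z_+$ is at most $c-\delta-h(r)-\Delta<0$.

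\emph{(c) $\psi\geq p$ on $[y_2,\max J]$.} On $[y_1,y_2]$ we have $\psi\geq r$, since $w\geq h(r)$. On $[\bar y,y_2]$ we have $\eps\psi'\geq\delta$ while $\psi\in[r,p]$, so $\psi(y_2)\geq p$. From there up to $\max J$, the right-hand side at $\psi=p$ is at least $\delta$.

\emph{(d) $\psi\geq E_r(V+3\delta)$ on $J$.} Fix $y\in J$ and let $z=E_r(V(y)+3\delta)$. Then $h\leq c-V(y)-3\delta$ on $[p,z]$. There is $\ell>0$, independent of $y$ and $\eps$, such that $y-\ell\geq y_2$ and $V\leq V(y)+\delta/2$ on $[y-\ell,y]$. On this interval $\eps\psi'\geq\delta/2$ while $\psi\in[p,z]$. Together with (c), this gives $\psi(y)\geq z$.

By \eqref{eq:visc} and \eqref{eq:ode},
\[
\partial_t(\psi-e^\eps)=\partial_y\big(h(\psi)-h(e^\eps)\big)+\eps\partial_y^2(\psi-e^\eps)-w' .
\]
Multiplying by the indicator of $\{\psi>e^\eps\}$ and integrating gives the standard $L^1$ estimate
\[
\dt\int_\R(\psi-e^\eps)^+\dd y\leq-\int_{\{\psi>e^\eps\}}w'\,\dd y .
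\]
By (a) and (b), the integral on the left is initially bounded by a constant $C$ that does not depend on $\eps$. The subset of $[t_a,\infty)\times J$ on which $\psi>e^\eps$ therefore has measure at most $C/\kappa$. By (d) and the lower bound on $e^\eps$,
\[
\int_{t_a}^\infty\!\!\int_J\big(E_r(V+3\delta)-e^\eps\big)^+\dd y\,\dd t\leq\frac{C(q+R+\Delta)}\kappa .
\]
The left-hand side is lower semicontinuous under distributional convergence, so the same bound holds with $\partial_yZ$ in place of $e^\eps$. This proves the claim with $E_r(V+3\delta)$ in place of $E_r(V)$. Finally, $E_r(V+3\delta)\uparrow E_r(V)$ as $\delta\downarrow0$, pointwise and hence in $L^1(J)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lower}}\label{app:proof}
Call $r$ \emph{reachable} if, for every finite family of profiles $V_j$, there is a family $(V_j,X_j)$ realizable on $\R_+\times\R$ with $\partial_sX_j(0,\cdot)\geq r$. Call $E_r$ \emph{sustainable} if, for every finite family of profiles $V_j$, there is a family $(V_j,X_j)$ realizable on $\R^2$ with
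\begin{equation}\label{eq:sustain}
\partial_sX_j(t,s)\geq E_r\big(V_j(s-t)\big).
\end{equation}
If $E_r$ is sustainable, then $p(r)$ is reachable. Moreover $q(r)\leq R$, as one sees by taking the constant profile $0$ or $\Delta$.

\paragraph*{Step 1. There is a largest reachable $r$, and $\rho\leq r\leq R$}
Take a long directed path with $e_k(0)=\rho$ for all followers. On disjoint long stretches, one for each $j$ and each with its own labels, set $\xi_k(0)=V_j(k/\lambda)$. Set $\xi_k(0)=0$ elsewhere. Then $\xi_k(\lambda t)$ is an average of upstream initial values, with Poisson weights of mean and variance $\lambda t$. Hence $\xi_{\lfloor\lambda s\rfloor}(\lambda t)\to V_j(s-t)$ locally uniformly. The Arzel\`a--Ascoli theorem gives a realizable family with $X_j(0,s)=\rho s$. So $\rho$ is reachable. By (R1), reachable values are at most $R$, and their supremum is reachable.

From now on, $r$ is the largest reachable value. We write $E=E_r$, and $p,q,c,\sigma$ are the associated quantities.

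\paragraph*{Step 2. $E$ is sustainable}
First let each $V_j$ be framed, with $V_j=0$ to the left of $y_2$ and $V_j=\Delta$ to the right of $y_3$. Since $r$ is reachable, there is a realizable family to which Lemma~\ref{lem:long} applies with $z_\pm=r$. Take a limit of its translates as in (R1). The limit is realizable on $\R^2$ and satisfies \eqref{eq:sustain} in the strip $y_2<s-t<y_3$.

Every profile is a locally uniform limit of such framed profiles, with $y_2\to-\infty$ and $y_3\to\infty$. The inequality \eqref{eq:sustain} passes to the limit by (R1), Fatou's lemma and the lower semicontinuity of $E$. So $E$ is sustainable, and in particular $q\leq R$.

\paragraph*{Step 3. $E$ is concave}
Suppose not. Since $E$ is monotone, and continuous at $0$ and $\Delta$, it then fails to be midpoint concave on $(0,\Delta)$. So there are $\alpha_1,\alpha_2\in(0,\Delta)$, with midpoint $\alpha_0$, such that $E(\alpha_1)+E(\alpha_2)>2E(\alpha_0)$. The function $E$ is right-continuous if $\sigma=1$ and left-continuous if $\sigma=-1$, and it has countably many jumps. After a small common shift of the three points, we may thus assume that $E$ is continuous at $\alpha_0$. By \eqref{eq:identity},
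\[
\phi_0:=\tfrac12\big(f(E(\alpha_1))+f(E(\alpha_2))\big)>f(E(\alpha_0)).
\]
For small $\delta>0$, the point $z_0=E(\alpha_0-\sigma\delta)\in(p,q)$ satisfies
\[
f(z_0)<\phi_0,\qquad h(z_0)+\alpha_0=c+\sigma\delta .
\]
Choose $r'\in(p,z_0)$ with $|h(r')-h(p)|\leq\delta$. We will show that $E_{r'}$ is sustainable. Then $p(r')\geq r'>r$ is reachable, which is a contradiction.

Define constants by the following table.
\[
\begin{array}{c|ccc|ccc}
&\alpha_-&z_-&\phi_-&\alpha_+&z_+&\phi_+\\\hline
\sigma=1&0&r'&f(q)&\alpha_0&z_0&\phi_0\\
\sigma=-1&\alpha_0&z_0&\phi_0&\Delta&r'&f(q)
\end{array}
\]
In both rows,
\begin{equation}\label{eq:flux}
f(z_-)\leq\phi_-,\qquad f(z_+)<\phi_+\leq f(q).
\end{equation}
For $\sigma=-1$, the strict inequality holds because $q>r'$ and $h(q)<h(r')$.

Take any framed profile, and modify it outside $[y_1,y_4]$ as follows. Set it equal to $\alpha_-$ for $y\leq y_1-1$ and to $\alpha_+$ for $y\geq y_4+1$, and interpolate linearly on the two remaining intervals. Call the result $V$. It satisfies \eqref{eq:feed} with $r'$ in place of $r$. Indeed, in each row one of the two conditions is an equality. The other one follows from
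\begin{align*}
h(z_0)+\alpha_0&=h(p)+\Delta+\delta\geq h(r')+\Delta&&(\sigma=1),\\
h(z_0)+\alpha_0&=h(p)-\delta\leq h(r')&&(\sigma=-1).
\end{align*}

\emph{Merging two strings.} Construct $V^1$ and $V^2$ like $V$, with $\alpha_1$ and $\alpha_2$ in place of $\alpha_0$. Then $V=(V^1+V^2)/2$. By Step~2, there is a realizable family $(V^i,X^i)$ on $\R^2$ that satisfies \eqref{eq:sustain}. By \eqref{eq:hj},
\[
\partial_tX^i\leq V^i-f(E(V^i)).
\]
Where $V^i$ is constant, this bound holds on every line of constant $s$, by continuity. Now (R3) gives a pair $(V,X)$, realizable on $\R\times\R_+$, with
\begin{equation}\label{eq:bdry}
\begin{aligned}
\partial_tX(t,0)&\leq\alpha_+-\phi_+&&\text{for }t\leq t_0:=-y_4-1,\\
\partial_tX(t,0)&\leq\alpha_--\phi_-&&\text{for }t\geq t_1:=1-y_1 .
\end{aligned}
\end{equation}

\emph{Before the signal enters.} By \eqref{eq:flux}, there is $\hat z\in(z_+,q]$ with $f(\hat z)=\phi_+$. Apply Lemma~\ref{lem:inflow} on $[t_0-T,t_0]$, with initial slopes $\hat z$ for $s<0$ and $-R$ for $s>0$. By (H3),
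\[
\underline X(t_0,s)=\min_{-R\leq z\leq\hat z}\{zs+T(\alpha_+-f(z))\}.
\]
If $0<2Rs<T(\phi_+-f(z_+))$, then $\hat z$ gives a smaller value than any $z\leq z_+$. The slope of $\underline X(t_0,\cdot)$, and hence that of $X(t_0,\cdot)$, is at least $z_+$ in this range. Letting $T\to\infty$ gives $\partial_sX(t_0,\cdot)\geq z_+$ on $\R_+$.

\emph{While the signal enters.} For $t\in[t_0,t_1]$ and large $s$, the right-hand side of \eqref{eq:hj} is the constant $\alpha_+$. In this region $X(t,s+\ell)-z_+\ell$ is a solution for every $\ell>0$, and it dominates $X$ at $t=t_0$. Comparison in cones shows that $\partial_sX(t_1,s)\geq z_+$ for all large $s$.

\emph{After the signal has entered.} Extend $X(t_1,\cdot)$ to $s<0$ with slope $z_-$, and let $\underline X$ be the solution of \eqref{eq:hj} with this initial condition. By \eqref{eq:flux}, \eqref{eq:bdry} and Lemma~\ref{lem:inflow}, $\partial_sX\geq\partial_s\underline X$ for $t\geq t_1$ and $s>0$. Lemma~\ref{lem:long} applies to $\underline X$ with $r'$ in place of $r$. Any limit of translates of $X$, as in (R1), is therefore realizable on $\R^2$ and has slope at least $E_{r'}(V(s-t))$ in the strip $y_2<s-t<y_3$.

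Step~2 and (R3) hold for finite families, so this construction can be carried out for finitely many framed profiles at once. The number $r'$ does not depend on the profiles. The approximation at the end of Step~2 now shows that $E_{r'}$ is sustainable, which is the desired contradiction.

\paragraph*{Step 4. Conclusion}
The function $E$ is concave and is continuous at the endpoints, so it is continuous on $[0,\Delta]$. It is thus a strictly monotone bijection onto $[p,q]$, with inverse $c-h$. If $\sigma=1$, this inverse is concave and decreasing, so $h$ is convex and strictly increasing. If $\sigma=-1$, the inverse is convex and strictly increasing, and so is $-h$. In both cases $[p,q]\subset[\rho,R]$ is a barrier of height $\Delta$. \hfill$\blacksquare$

\begin{rem}\label{rem:path}
The proof that $\rho$ is reachable, and Step~2 applied to $r=\rho$, use only unweighted directed paths. The worst-case error over such paths is therefore at least $q(\rho)$. If $h$ or $-h$ is convex and strictly increasing on $[\rho,\infty)$, then $q(\rho)=\Gamma(\rho,\Delta)$, so long vehicle strings already give the supremum. This covers $f=a\tanh$ with $a\leq b$, and in particular the cube-root law.
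\end{rem}

\end{document}
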